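\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\out}[1]{\langle #1\rangle}
\newcommand{\half}[1]{\lfloor #1/2\rfloor}

\title{Preferences and the Speed of Subgame Improvement\\ in Sequential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brihaye, Geeraerts, Hallet and Le Roux showed that the Subgame Improvement
Dynamics terminates in every finite sequential game with acyclic preferences.
We fix finitely many players and outcomes, together with the preferences, and
ask how many updates the dynamics can make in a game with $n$ nodes.

For strict linear orders we give a complete answer. The worst case is
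$\Theta(n\log n)$, $\Theta(n^k)$ for an integer $k$, or $2^{\Theta(n)}$, and it
can be read off the common intervals of the orders. With two players, it is
polynomial exactly when the two orders form a separable permutation. We then
show that ties create a further regime: three strict weak orders over four
outcomes yield $n^{\Theta(\log n)}$. Finally, for strict partial orders, with
the numbers of players and outcomes part of the input, it is undecidable
whether the worst case is polynomial.
\end{abstract}

\section{Introduction}

One way to justify an equilibrium is to show that players reach it by revising
their strategies. For games on finite trees, Brihaye, Geeraerts, Hallet and
Le Roux~\cite{BGHL} give such a justification of Subgame Perfect Equilibria.
In their \emph{Subgame Improvement Dynamics}, a choice may be revised whenever
its owner gains in the subgame that starts there. They prove that this dynamics
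terminates in all games as soon as the preferences are acyclic. They also study
a dynamics with coalitions, the $\{I,L\}$-Dynamics, whose termination depends
on how the preferences of different players fit together.

For subgame improvement, the relation between the preferences thus seems to
play no role. We show that it governs the \emph{time} to termination. Players
who revise their choices from the leaves up need fewer updates than there are
nodes. Without such coordination, each change deep in the tree may cause a
cascade of updates above it. Which preferences keep these cascades short?

\paragraph{Contribution}
Fix the players, the outcomes and the preferences, and let $T(n)$ be the
largest number of successive updates in a game with at most $n$ nodes.
\begin{itemize}
\item For \emph{strict linear orders} and any number of players
  (Section~\ref{sec:linear}), we prove that $T$ is polynomial or exponential,
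  characterise the two cases, and determine $T$ up to a constant factor in the
  first. Roughly, $T$ is polynomial when the preferences are obtained by
  nesting agreement, opposition and Condorcet cycles, and the degree measures
  how deeply the disagreements are nested. With two players, the criterion is
  one forbidden pattern on four outcomes.
\item For \emph{strict weak orders} (Section~\ref{sec:weak}), we show that this
  dichotomy fails, by an example with $T(n)=n^{\Theta(\log n)}$. We do not
  classify all strict weak orders.
\item For \emph{strict partial orders} (Section~\ref{sec:partial}), we show
  that no algorithm separates the preferences with polynomial $T$ from those
  with exponential $T$.
\end{itemize}
Table~\ref{tab} lists some instances.

\begin{table}[t]
\centering
\caption{Growth of $T$ for some preferences. Each word is the order of one
player, from worst to best, and braces denote ties.}\label{tab}
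\medskip
\begin{tabular}{lll}
\toprule
Preferences & $T(n)$ & Reference\\
\midrule
$abc$ & $\Theta(n)$ & Theorem~\ref{thm:linear}\\
$ab,\ ba$ & $\Theta(n\log n)$ & Theorem~\ref{thm:linear}\\
$abc,\ bca,\ cab$ & $\Theta(n^2)$ & Theorem~\ref{thm:linear}\\
$abcde,\ eadbc$ & $\Theta(n^3)$ & Theorem~\ref{thm:linear}\\
$abcd,\ badc,\ \{a,c\}\{b,d\}$ & $n^{\Theta(\log n)}$ & Theorem~\ref{thm:weak}\\
$abc,\ bca,\ bac$ & $2^{\Theta(n)}$ & Theorem~\ref{thm:linear}\\
$abcd,\ bdac$ & $2^{\Theta(n)}$ & Corollary~\ref{cor:two}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related works}
The closest work is~\cite{BGHL}, which proves termination but does not study
its speed. The atomic version of the dynamics reappears, for games on graphs,
in~\cite{BGHMQ}. The closest quantitative result concerns Kukushkin's lazy
improvement~\cite{Kuk}, which leads to Nash Equilibria: Le Roux and
Pauly~\cite{LRP} give a tight quadratic bound, which is linear for all fixed
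acyclic preferences. Exponential lower bounds are known for strategy iteration
on graphs~\cite{Fri}, whereas ours hold on trees with a fixed set of outcomes.
Describing preferences by forbidden patterns and layers follows Le
Roux~\cite{LR} and~\cite{BGHL}.

We borrow several tools. The tree of common intervals is standard~\cite{BCMR},
and is known in social choice as the clone structure~\cite{EFS}. Heavy children
come from~\cite{ST}. Section~\ref{sec:partial} adapts the idea of running a
lossy machine on a budget~\cite{May}, and Wrochna's simulation of string
rewriting by overlapping pairs of symbols~\cite{Wro}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Sequential games}
We fix finite non-empty sets $N$ of \textbf{players} and $O$ of
\textbf{outcomes}, and an acyclic relation $\prec_i$ over $O$ for each
$i\in N$. Here $x\prec_i y$ means that $i$ prefers $y$. A \textbf{game} is a
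finite rooted tree whose inner nodes are owned by players and whose leaves are
labelled by outcomes, possibly with repetitions. A \textbf{profile} $s$ selects
a child $s(h)$ of each inner node $h$. We write $\out{s|_h}$ for the outcome
reached from $h$ by following $s$.

Let $n_h$ be the number of nodes in the subtree rooted at $h$. Each inner node
has one designated \textbf{heavy} child, whose subtree is largest. The other
children are \textbf{light}. A light child $g$ of $h$ satisfies $n_g\le n_h/2$.

\paragraph{Dynamics}
An \textbf{update} is a pair of distinct profiles $(s,s')$ such that
$\out{s|_h}\prec_i\out{s'|_h}$ whenever $s(h)\ne s'(h)$ and $i$ owns $h$. A
\textbf{switch} is an update that modifies a single node, and a \textbf{run} is
a sequence of profiles linked by switches. Updates form the $\{SI\}$-Dynamics
of~\cite{BGHL}, and switches form its $\{SI,A\}$-Dynamics. Let $T(n)$ be the
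largest number of successive updates in a game with at most $n$ nodes. The
dynamics terminates~\cite[Theorem~4]{BGHL} and there are at most $2^n$
profiles, so $T(n)\le 2^n$.

Every update splits into switches~\cite[Lemma~8]{BGHL}. Indeed, by induction,
one first updates the subtree that $s'$ selects at the root, then switches at
the root if needed, and then updates the other subtrees. Hence $T(n)$ is also
the largest number of switches in a run, and our results apply to every
dynamics between these two.

\paragraph{Traces}
A \emph{factor} of a word consists of consecutive letters, while a
\emph{subword} is obtained by deleting any letters. Given a run, the
\textbf{trace} $\tau_h\in O^*$ of a node $h$ lists the successive values of
$\out{s|_h}$, with consecutive repetitions collapsed. A \textbf{change} at $h$
is an occurrence of a factor $xy$ of length two in $\tau_h$. If $i$ owns $h$,
then a change $xy$ either comes from a switch at $h$, in which case
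$x\prec_i y$, or is \textbf{inherited} from a simultaneous change $xy$ at the
selected child. The number of switches in the run is at least the number of
changes at the root, and at most $\sum_h|\tau_h|$.

A game \textbf{produces} a word $w$ if $w$ is a subword of the trace of the
root in some run. We write $i(G,G')$ for the game whose root is owned by $i$
and has subgames $G$ and $G'$, and we identify an outcome with a one-leaf game.
All our lower bounds use the following constructions.

\begin{lem}\label{lem:build}
Let $i\in N$ and $c\in O$.
\begin{enumerate}[(a)]
\item If $G$ produces a word $w$ whose last letter $x$ satisfies $x\prec_i c$,
  then $i(G,c)$ produces $wc$.
\item Let $G$ produce $w$. Choose $m$ factors $xy$ of $w$ with
  $x\prec_i c\prec_i y$, and replace each by $xcy$. Then $i(G,c)$ produces the
  resulting word, with $2m$ additional switches.
\item Let $G$ produce $(yx)^m$ and $G'$ produce $(y'x')^m$, where $m\ge1$,
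  $x\prec_i y'$ and $x'\prec_i y$. Then $i(G,G')$ produces $(yxy'x')^m$, with
  $2m-1$ switches in addition to those of the two given runs.
\end{enumerate}
\end{lem}
\begin{proof}
Fix occurrences of the given words in the traces, and let the new root first
select $G$. For~(a), switch to $c$ when the last letter of $w$ is reached.
For~(b), follow the run of $G$, switching to $c$ at each chosen $x$ and back at
the corresponding $y$. The chosen factors are disjoint because $\prec_i$ is
acyclic. For~(c), advance $G$ to its next $x$ and $G'$ to its next $y'$, and
switch. Then advance $G'$ to its next $x'$ and $G$ to its next $y$, switch
back, and so on. At the end, complete both runs.
\end{proof}

The next lemma is an approximate converse. Call a word \emph{$i$-increasing} if
$x\prec_i y$ for each of its factors $xy$ of length two. Such a word has at
most $|O|$ letters.

\begin{lem}\label{lem:edit}
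Consider a run and a node $h$ owned by $i$. Let $h_0$ be its heavy child, and
$\Lambda$ the total number of changes at its light children. Then $\tau_h$ can
be obtained from $\tau_{h_0}$ by
\begin{enumerate}[(1)]
\item deleting letters; then
\item replacing some factors $xy$ by $i$-increasing words from $x$ to $y$ with
  at least three letters; then
\item inserting at most $3|O|(\Lambda+2)$ arbitrary letters.
\end{enumerate}
\end{lem}
\begin{proof}
A \emph{detour} is a maximal time interval during which $h$ does not select
$h_0$. Delete from $\tau_{h_0}$ the letters that are current only during
detours. To obtain $\tau_h$, it remains to insert the word seen at $h$ during
each detour. If $h_0$ undergoes no change during a detour, a second copy of its
current letter may be needed as well.

Call a detour \emph{quiet} if it contains neither end of the run and $h$
inherits no change during it. Then the outcomes at $h$, from just before the
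detour to just after it, form an $i$-increasing word. Its first and last
letters differ, so they are adjacent letters of what remains of $\tau_{h_0}$.
Quiet detours are thus covered by~(2).

There are at most $\Lambda+2$ other detours. One with $j$ inherited changes
requires at most $|O|(j+1)+1$ insertions, and these numbers $j$ add up to at
most $\Lambda$.
\end{proof}

\paragraph{Rounds and pumps}
A game has \textbf{$m$ rounds of} $A\subseteq O$ if it produces a concatenation
of $m$ words that each contain every element of $A$. It then produces
$(xy)^{\half m}$ for all $x,y\in A$. A pair $\{y,z\}$ is \textbf{disputed} if
$y\prec_i z$ and $z\prec_j y$ for some players $i,j$. An outcome $x$ is a
\textbf{pump} for $\{y,z\}$ if, for some $i,j$,
\[
(x\prec_i y\prec_i z\ \text{ and }\ x\prec_j z\prec_j y)
\qquad\text{or}\qquad
(y\prec_i z\prec_i x\ \text{ and }\ z\prec_j y\prec_j x).
\]

\begin{lem}\label{lem:pump}
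Let $k\ge1$.
\begin{enumerate}[(a)]
\item If $\{y,z\}$ is disputed, some game with at most $4k$ nodes has $k$
  rounds of $\{y,z\}$.
\item If $x$ is a pump for $\{y,z\}$ and $G$ has $m$ rounds of $\{x,y,z\}$,
  some game with $4k$ more nodes has $k\half m$ rounds of $\{y,z\}$.
\end{enumerate}
\end{lem}
\begin{proof}
For~(a), start from the leaf $y$ and apply Lemma~\ref{lem:build}(a) $2k-1$
times. For~(b), suppose that $x$ is below $y$ and $z$, and start from
$(xz)^{\half m}$. By Lemma~\ref{lem:build}(b), player $i$ inserts $y$ after
every $x$, and then $j$ inserts $z$ after every $x$. Doing this $k$ times turns
each $xz$ into $x(zy)^kz$. If $x$ is above $y$ and $z$, we similarly turn each
$yx$ into $y(zy)^kx$.
\end{proof}

\section{Strict linear orders}\label{sec:linear}

In this section the preferences are strict linear orders, written $<_i$.

\paragraph{Common intervals}
A \textbf{common interval} is a non-empty set of outcomes that are consecutive
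in every order. We write $\overline A$ for the least common interval containing
a non-empty set $A$. A common interval is \textbf{strong} if every common
interval that meets it contains it or is contained in it. Under inclusion, the
strong intervals form a tree with root $O$ and with the singletons as leaves.
The children of a strong interval $S$ are its \textbf{blocks}. They partition
$S$, and each player ranks them linearly. We use the following standard fact.

\begin{prop}[\cite{BCMR,EFS}]
Every strong interval $S$ with $|S|\ge2$ is of one of two kinds:
\begin{itemize}
\item \textbf{linear}: any two players rank its blocks in the same order or in
  opposite orders;
\item \textbf{prime}: it has at least three blocks, and no union of two or more
  of them is a common interval, except $S$ itself.
\end{itemize}
\end{prop}

A prime interval is \textbf{circular} if its blocks can be numbered modulo
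their number $k$ so that each player ranks them as
$B_r<B_{r+1}<\dots<B_{r+k-1}$ for some $r$. All $k$ rotations then occur, since
otherwise some $B_{r-1}\cup B_r$ would be a common interval. In other words,
the blocks form a Condorcet cycle.

A strong interval is \textbf{contested} if two players rank its blocks
differently. In particular, prime intervals are contested. The \textbf{depth}
$\kappa$ is the largest number of contested intervals \emph{with at least three
outcomes} on a branch of the tree. Our main result is the following.

\begin{theo}\label{thm:linear}
Let the preferences be strict linear orders over at least two outcomes.
\begin{enumerate}
\item If some prime interval is not circular, then $T(n)=2^{\Theta(n)}$.
\item If all prime intervals are circular, then
\[
T(n)=\begin{cases}
\Theta(n\log n)&\text{if $\kappa=0$ and the orders are not all equal,}\\
\Theta(n^{\kappa+1})&\text{otherwise.}
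\end{cases}
\]
\end{enumerate}
\end{theo}

The tree is computable in polynomial time~\cite{BCMR}, hence so is the
applicable case. The lower bounds alternate two operations: a pump multiplies
the rounds of a pair, and these rounds then spread to the common interval that
the pair generates. Growth is exponential when this interval contains the pump
(Proposition~\ref{prop:exp}). Otherwise the process descends the tree
(Proposition~\ref{prop:lower}), and we show that no game does better
(Proposition~\ref{prop:upper}). We begin with the spreading step. Let
$K=3^{|O|}$.

\begin{lem}\label{lem:spread}
If $G$ has $m$ rounds of a non-empty set $A$, some game with at most $2|O|$
more nodes has $\lfloor m/K\rfloor$ rounds of $\overline A$.
\end{lem}
\begin{proof}
If $A\ne\overline A$, then $x<_i c<_i y$ for some $i$, some $x,y\in A$ and some
$c\in\overline A\setminus A$. Group the rounds in threes. In each group keep an
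$x$ from the first round, a $y$ from the second, and all of the third.
Lemma~\ref{lem:build}(b) gives $\lfloor m/3\rfloor$ rounds of $A\cup\{c\}$ with
two more nodes. Repeat at most $|O|$ times.
\end{proof}

\paragraph{The exponential case}
If $y$ and $z$ lie in different blocks of $S$, then $\overline{\{y,z\}}$ is a
union of blocks of $S$, because blocks are strong. Therefore
\begin{equation}\label{eq:span}
\overline{\{y,z\}}=S\quad\text{if $S$ is prime, or if $S$ is linear and $y,z$
lie in its two extreme blocks.}
\end{equation}

\begin{prop}\label{prop:exp}
If some prime interval $S$ is not circular, then $T(n)=2^{\Omega(n)}$.
\end{prop}
\begin{proof}
Choose one outcome in each block of $S$, and call these outcomes $1,\dots,k$ in
the order of some fixed player. We claim that one of them is a pump for two
others. Suppose not.

Say that $j$ \emph{inverts} $(a,b)$ if $a<b$ and $b<_j a$. For $a<b<c$, player
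$j$ inverts $(a,c)$ if and only if $j$ inverts $(a,b)$ or $(b,c)$. One
direction is transitivity. The other holds because each of the rankings
$b<_j a<_j c$ and $a<_j c<_j b$ would give a pump. Let $J_j$ be the set of $t$
such that $j$ inverts $(t,t+1)$. By induction, $j$ inverts $(a,b)$ exactly when
$J_j$ meets $\{a,\dots,b-1\}$. If $|J_j|\le1$ for every $j$, then $S$ is
circular. So take $j$ with $|J_j|\ge2$, and let $t=\min J_j$. Then $t+1<k$, and
\[
k<_j t+1<_j a\qquad\text{for all }a\le t.
\]
A player $p$ who inverts exactly one of $(a,t+1)$ and $(t+1,k)$ has
$t+1<_p k<_p a$ or $k<_p a<_p t+1$. Together with $j$, either ranking gives a
pump. So every player inverts both pairs or neither.

Suppose $J_p\ne\emptyset$. Taking $a=1$ shows that $p$ inverts $(t+1,k)$, and
taking $a=t$ then shows that $t\in J_p$. Thus $p$ ranks all of $t+1,\dots,k$
below all of $1,\dots,t$. If $J_p=\emptyset$, then $p$ ranks them all above.
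Hence the blocks of $t+1,\dots,k$ form a common interval, although $S$ is
prime. This proves the claim.

By the claim and~\eqref{eq:span}, some pair $\{y,z\}$ has a pump in
$\overline{\{y,z\}}$. Take a game with $2Km$ rounds of $\{y,z\}$.
Lemma~\ref{lem:spread} gives $2m$ rounds of $\overline{\{y,z\}}$, and
Lemma~\ref{lem:pump}(b) with parameter $4K$ gives $4Km$ rounds of $\{y,z\}$. So
a constant number of new nodes doubles the number of rounds.
Lemma~\ref{lem:pump}(a) provides the first game.
\end{proof}

\paragraph{Polynomial lower bounds}
The next lemma lets us pump every contested interval from its parent.

\begin{lem}\label{lem:parent}
Assume that all prime intervals are circular, and let $S$ be contested. Then
$S=\overline{\{y,z\}}$ for some disputed pair $\{y,z\}$. If $S$ has a parent
$P$, this pair can be chosen to have a pump in $P$.
\end{lem}
\begin{proof}
Say that two players \emph{differ} if they rank the blocks of $S$ differently.
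By~\eqref{eq:span}, any two players who differ dispute a pair $\{y,z\}$ with
$\overline{\{y,z\}}=S$. If they put some $x\in P\setminus S$ on the same side
of $S$, then $x$ is a pump for this pair.

Suppose instead that players who differ always put each $x\in P\setminus S$ on
opposite sides of $S$. Then no three players differ pairwise. So $S$ is not
circular, and hence is linear. Moreover, $P\setminus S$ splits into two sets
$L$ and $U$, one of which may be empty, such that each player ranks $P$ as
\[
L<B_1<\dots<B_k<U\qquad\text{or}\qquad U<B_k<\dots<B_1<L,
\]
where $B_1,\dots,B_k$ are the blocks of $S$. Thus $L\cup B_1$ and $B_k\cup U$
are common intervals. Both meet $S$, neither contains $S$, and one is not
contained in $S$. This is impossible since $S$ is strong.
\end{proof}

\begin{prop}\label{prop:lower}
If $|O|\ge2$ and all prime intervals are circular, then
$T(n)=\Omega(n^{\kappa+1})$. If the orders are not all equal, then
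$T(n)=\Omega(n\log n)$.
\end{prop}
\begin{proof}
For $\kappa=0$, use $\Omega(n)$ disjoint subgames with two leaves and one switch
each. Otherwise, let $S_1\supsetneq\dots\supsetneq S_\kappa$ be contested, with
$|S_\kappa|\ge3$. For each $t\le\kappa$ and large $k$, there is a game with
$O(k)$ nodes and $\Omega(k^t)$ rounds of $S_t$. For $t=1$, apply
Lemmas~\ref{lem:parent}, \ref{lem:pump}(a) and~\ref{lem:spread}. To pass from
$t$ to $t+1$, apply Lemmas~\ref{lem:parent}, \ref{lem:pump}(b)
and~\ref{lem:spread}, noting that $S_t$ contains the parent of $S_{t+1}$.

Now choose $x<_i c<_i y$ in $S_\kappa$. The last game produces $(xy)^m$ with
$m=\Omega(k^\kappa)$. Lemma~\ref{lem:build}(b) adds two nodes and $2m$
switches, and the new game still produces $(xy)^m$. Applying it $k$ times gives
$\Omega(k^{\kappa+1})$ switches with $O(k)$ nodes.

For the second statement, let $y<_i z$ and $z<_j y$. Put $G_0=j(z,y)$ and
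$G_{t+1}=i(G_t,G_t)$. By Lemma~\ref{lem:build}(c), $G_t$ produces $(zy)^{2^t}$
with $\sigma_t$ switches, where $\sigma_{t+1}=2\sigma_t+2^{t+1}-1$. Thus
$\sigma_t\ge t2^{t-1}$, while $G_t$ has fewer than $2^{t+2}$ nodes.
\end{proof}

\paragraph{Polynomial upper bounds}
We measure the distance that a trace travels along the line, or around the
circle, formed by the blocks of a strong interval. Up to boundary terms, this
distance is determined by the changes that any one player dislikes. The changes
that the owner of a node dislikes are all inherited, so the node cannot
multiply the distance.

\begin{prop}\label{prop:upper}
Assume that all prime intervals are circular. Then $T(n)=O(n^{\kappa+1})$ if
$\kappa\ge1$ or all orders are equal, and $T(n)=O(n\log n)$ otherwise.
\end{prop}
\begin{proof}
Fix a run and a strong interval $S$ with $k\ge2$ blocks. A \emph{visit} is a
maximal non-empty factor of a trace with all letters in $S$. Let $V_S(h)$ be
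the number of visits in $\tau_h$, and $C_S(h)$ the number of changes at $h$
between different blocks of $S$. For $x\in S$, let $\pi_i(x)\in\{0,\dots,k-1\}$
be the rank of the block of $x$ for player $i$. For $x,y\in S$, put
\[
\rho(x,y)=\begin{cases}
|\pi_i(y)-\pi_i(x)|&\text{if $S$ is linear,}\\
(\pi_i(y)-\pi_i(x))\bmod k&\text{if $S$ is circular,}
\end{cases}
\]
where residues are taken in $\{0,\dots,k-1\}$. This does not depend on $i$. The
quantity $\delta_i(x,y)=\rho(x,y)-\pi_i(y)+\pi_i(x)$ is non-negative, and is
zero when $x<_i y$.

Let $R(h)$ and $D_i(h)$ be the sums of $\rho(x,y)$ and of $\delta_i(x,y)$ over
the changes $xy$ at $h$ with $x,y\in S$. The terms in $\pi_i$ telescope along
each visit, so for every player $i$,
\begin{equation}\label{eq:tel}
C_S(h)\le R(h)\qquad\text{and}\qquad |R(h)-D_i(h)|\le kV_S(h).
\end{equation}
If $i$ owns $h$, the switches at $h$ contribute nothing to $D_i(h)$. Hence
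\begin{equation}\label{eq:sub}
D_i(h)\le\sum_{g\text{ child of }h}D_i(g).
\end{equation}
Together these give $R(h)\le kV_S(h)+\sum_g\bigl(R(g)+kV_S(g)\bigr)$, summing
over the children of $h$. As $R$ vanishes at leaves, we obtain
\begin{equation}\label{eq:sum}
C_S(h)\le 2k\sum_{g\text{ in the subtree of }h}V_S(g).
\end{equation}
If $S$ is not contested, then $D_i$ does not depend on $i$, so it vanishes
everywhere by~\eqref{eq:sub}. In that case~\eqref{eq:tel} gives
$C_S(h)\le kV_S(h)$.

Clearly $V_O(h)=1$, and $V_B(h)\le V_S(h)+C_S(h)$ for each block $B$ of $S$.
Let $\alpha(S)$ be the number of contested strong intervals that strictly
contain $S$. Induction down the tree of strong intervals yields, with constants
depending only on the preferences,
\[
V_S(h)=O\bigl(n_h^{\alpha(S)}\bigr),\qquad
C_S(h)=\begin{cases}
O\bigl(n_h^{\alpha(S)+1}\bigr)&\text{if $S$ is contested,}\\
O\bigl(n_h^{\alpha(S)}\bigr)&\text{otherwise.}
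\end{cases}
\]
Since $|S|\ge2$, we have $\alpha(S)\le\kappa$. If $S$ is contested and
$|S|\ge3$, then $\alpha(S)+1\le\kappa$.

Each switch at a node $h$ is a change at $h$ between different blocks of
exactly one strong interval $S$. Unless $S$ is a contested pair, it therefore
accounts for at most $\sum_h C_S(h)=O(n^{\kappa+1})$ switches. This also
settles the case of equal orders, in which nothing is contested.

Let finally $S=\{y,z\}$ be contested, and let the owner of $h$ prefer $z$.
Suppose that $q$ switches at $h$ occur within one visit of $\tau_h$. All go
from $y$ to $z$. After each of them but the last, the newly selected child
undergoes a change $zy$ before the next one. Two consecutive switches cannot
both select the heavy child, so at least $q/2-1$ of these changes occur at
light children. Hence $S$ accounts for at most
\[
2\sum_h V_S(h)+2\sum_{g\text{ light}}C_S(g)
=O\Bigl(n^{\kappa+1}+\sum_{g\text{ light}}n_g^{\kappa+1}\Bigr)
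\]
switches. Consider the light nodes $g$ whose path from the root contains
exactly $t$ light nodes, where $1\le t\le\log_2 n$. Their subtrees are disjoint
and $n_g\le n/2^t$, so they contribute at most $n(n/2^t)^\kappa$ to the last
sum. The total is $O(n^{\kappa+1})$ if $\kappa\ge1$, and $O(n\log n)$ if
$\kappa=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The first part follows from Proposition~\ref{prop:exp} and $T(n)\le2^n$. The
second follows from Propositions~\ref{prop:lower} and~\ref{prop:upper}.
\end{proof}

\paragraph{Patterns and layers}
We now compare the theorem with the results of~\cite{BGHL} on coalitions. For
strict linear orders, the $\{I,L\}$-Dynamics terminates in all games exactly
when the \emph{main pattern} $x<_i y<_i z$, $y<_j z<_j x$ is absent. For two
players, adding one outcome to this pattern gives the obstruction to polynomial
time.

\begin{cor}\label{cor:two}
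For two players with strict linear orders, $T(n)=2^{\Theta(n)}$ if
\[
w<_i x<_i y<_i z\quad\text{and}\quad x<_j z<_j w<_j y
\]
for some outcomes $w,x,y,z$ and players $i,j$. Otherwise $T$ is polynomially
bounded. Every rate $\Theta(n^k)$ with $k\ge1$ an integer occurs with two
players.
\end{cor}
\begin{proof}
A circular interval requires three players, so $T$ is polynomially bounded
exactly when no interval is prime. This says that the permutation formed by the
two orders is \emph{separable}, that is, $O$ can be split recursively into two
common intervals, down to singletons. The separable permutations are those that
avoid $2413$ and $3142$~\cite{BBL}. These are the displayed pattern, for the
two choices of $(i,j)$.

For the last statement, start with two outcomes on which the players agree. Add
alternately an outcome that is best for Player~1 and worst for Player~2, and an
outcome that is worst for both. At each stage, the only common intervals
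containing the new outcome are its singleton and the whole set. So the
successive sets are strong and linear, and each addition of the first kind
raises $\kappa$ by one.
\end{proof}

\begin{cor}
For strict linear orders, if the $\{I,L\}$-Dynamics terminates in all games,
then $T(n)=O(n^2)$.
\end{cor}
\begin{proof}
By~\cite[Corollary~16]{BGHL} and~\cite[Lemma~15]{LR}, $O$ splits into layers
that all players rank alike, and within a layer any two orders are equal or
opposite. Let $S$ be contested, and take a disputed pair in different blocks of
$S$. This pair lies in a layer $L$ on which two orders are opposite.

The layer $L$ is strong. Otherwise some non-empty proper part of $L$ would be
an initial segment of both opposite orders, or a final segment of both. Hence
$S\subseteq L$. All intervals within $L$ are common, so its blocks are
singletons, and $S=L$ is linear. Thus no interval is prime and $\kappa\le1$.
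\end{proof}

The converse fails, since the main pattern itself has $T(n)=\Theta(n^2)$.

\section{Strict weak orders}\label{sec:weak}

In Section~\ref{sec:linear}, the rounds lost in descending the tree of
intervals could not be recovered. Ties allow a player to recover them, by
combining two separate subgames. This doubles the size of the game, which leads
to an intermediate rate. We write $\sim_i$ for indifference.

\begin{theo}\label{thm:weak}
For the strict weak orders
\[
a\prec_1 b\prec_1 c\prec_1 d,\qquad
b\prec_2 a\prec_2 d\prec_2 c,\qquad
a\sim_3 c\prec_3 b\sim_3 d,
\]
we have $T(n)=n^{\Theta(\log n)}$.
\end{theo}
\begin{proof}
\emph{Lower bound.} Suppose that $G$ has $M$ rounds of $\{a,b\}$ and $G'$ has
$M$ rounds of $\{c,d\}$. Since $a\prec_3 d$ and $c\prec_3 b$,
Lemma~\ref{lem:build}(c) shows that $3(G,G')$ produces $(badc)^{\half M}$, so
it has $\half M$ rounds of $O$.

Let $k=2^t$ with $t\ge3$. Both pairs are disputed, so by
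Lemma~\ref{lem:pump}(a) some game with at most $8k+1$ nodes has $k/2$ rounds of
$O$. Moreover, $d$ is a pump for $\{a,b\}$ and $a$ is a pump for $\{c,d\}$.
Given a game with $n$ nodes and $m\ge2$ rounds of $O$, apply
Lemma~\ref{lem:pump}(b) to two copies, one for each pair, and combine the
results as above. The new game has $2n+8k+1$ nodes and
$(k/2)\half m\ge km/6$ rounds of $O$. After $t$ such steps there are $O(4^t)$
nodes and at least $(k/6)^{t+1}=2^{\Omega(t^2)}$ rounds.

\emph{Upper bound.} Let $F(n)$ be the largest length of a trace in a game with
at most $n$ nodes. For a word $w$, let $X(w)$ count its factors of length two
with one letter in $\{a,b\}$ and the other in $\{c,d\}$. Deletions do not
increase $X$, and an insertion increases it by at most two. An $i$-increasing
word with at least three letters has $i\ne3$, has at most four letters, and
passes exactly once between the two pairs. Lemma~\ref{lem:edit} therefore
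gives, in its notation,
\[
X(\tau_h)\le X(\tau_{h_0})+O(1+\Lambda),\qquad
|\tau_h|\le|\tau_{h_0}|+2X(\tau_{h_0})+O(1+\Lambda).
\]
Follow heavy children from the root to a leaf. Along this path, the terms
$1+\Lambda$ add up to $O(nF(\half n))$. By the first inequality,
$X(\tau_h)=O(nF(\half n))$ all along the path. The second then gives
$F(n)=O(n^2F(\half n))$. Hence $T(n)\le nF(n)=n^{O(\log n)}$.
\end{proof}

\section{Strict partial orders}\label{sec:partial}

Termination in all games only requires acyclicity, which is easy to test. In
contrast, polynomial termination cannot be tested, even for transitive
preferences.

\begin{theo}\label{thm:undec}
Given a Turing machine $\mathcal M$, one can compute finite sets $N$ and $O$
and strict partial orders $(\prec_i)_{i\in N}$ such that $T(n)=2^{\Theta(n)}$
if $\mathcal M$ halts on the blank tape, and $T$ is polynomially bounded
otherwise. Each player compares only three outcomes.
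\end{theo}

By Lemma~\ref{lem:build}(b), one node can rewrite a trace in many places at
once. We use this to simulate a string rewriting system in which a word
reproduces itself if $\mathcal M$ halts. The difficulty lies in the other case,
where the simulation must withstand the deletions and arbitrary insertions of
Lemma~\ref{lem:edit}.

\paragraph{A rewriting system that tolerates errors}
A rule $u\to v$ replaces a factor $u$ by $v$. In the system below, a halting
computation earns one symbol, and counterfeiting one by deletion costs at least
as much.

\begin{lem}\label{lem:rewrite}
From $\mathcal M$ one can compute a finite alphabet $\Sigma$, a symbol
$f\in\Sigma$ and rules $u\to v$ with $|u|,|v|\in\{1,2\}$, such that:
\begin{enumerate}[(a)]
\item if $\mathcal M$ halts, then $f^m$ rewrites to $f^{m+1}$ for some $m\ge1$;
\item otherwise, there is $\Phi:\Sigma^*\to\mathbb N$ with $\Phi(w)\ge|w|$ that
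  does not increase when a rule is applied or a symbol is deleted, and
  increases by at most $3$ when a symbol is inserted.
\end{enumerate}
\end{lem}
\begin{proof}
We may assume that $\mathcal M$ is deterministic, has a one-way infinite tape,
and moves its head at every step without leaving the tape. It halts by entering
a state $q_H$, in which it then moves right forever. The alphabet consists of
$f$ and of \emph{cells}. A cell holds a tape letter, possibly a state, and any
of two flags \emph{first} and \emph{last}. The rules are the following.
\begin{enumerate}[(R1)]
\item $f$ becomes a blank cell that holds the initial state and is both first
  and last.
\item Let $cc'$ be two cells, with $c$ not last and $c'$ not first. If exactly
  one holds a state and $\mathcal M$ moves from it to the other, perform this
  step, keeping the flags.
\item If $c$ is last, then $cf\to c_1c_2$. Here $c_1$ is $c$ without the flag
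  last, and $c_2$ is blank, without state, last and not first.
\item If $c$ is a cell that is not last, and $c'$ is last, is not first and
  holds $q_H$, then $cc'\to c_1f$. Here $c_1$ is $c$ with the flag last and the
  state $q_H$.
\item If $c$ is first and holds $q_H$, then $c\to ff$.
\end{enumerate}

(a) Suppose that $\mathcal M$ reaches $q_H$ within $m$ cells. From $f^m$, rules
(R1) and (R3) build the initial configuration on $m$ cells. Rule (R2) brings
the state $q_H$ to the last cell. Then (R4) and (R5) give $f^{m+1}$.

(b) Call a factor made of cells \emph{genuine} if its only first cell is the
leftmost, its only last cell is the rightmost, and, extended by blanks, it is a
configuration of the computation of $\mathcal M$. Distinct genuine factors are
disjoint, and none contains $q_H$. A first cell is \emph{fake} if it does not
begin a genuine factor. Let $\Phi(w)$ be $|w|$ plus the number of fake cells.

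If the left side of (R2) or (R4) meets a genuine factor, the flags force it to
lie within that factor. So only (R2) and (R3) can touch a genuine factor, and
they leave it genuine. Rules (R2)--(R4) preserve the length and the positions
of the first cells. Rule (R1) preserves the length and creates a genuine
factor. Rule (R5) adds one symbol and removes a fake cell. Thus no rule
increases $\Phi$.

A deletion removes one symbol and spoils at most one genuine factor. An
insertion adds one symbol, which may be fake, and spoils at most one genuine
factor.
\end{proof}

\paragraph{The preferences}
Give each symbol three colours, by putting $\Gamma=\Sigma\times\{1,2,3\}$. A
word is \emph{reduced} if no two consecutive letters are equal. A
\emph{coloured rule} is a pair $u\to v$ of reduced words over $\Gamma$ that
becomes a rule when colours are forgotten. A new symbol can always be coloured
differently from both its neighbours. So every derivation lifts to a derivation
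through reduced words, starting from any reduced colouring of its first word.

There is an outcome $[u]$ for each reduced word $u$ over $\Gamma$ of length one
or two, and an outcome $r$ for each coloured rule $r=(u\to v)$. There is one
player for each of the following chains, where $a,b,e\in\Gamma$. This player
orders the three outcomes linearly as shown, and compares nothing else.
\[
\begin{array}{lll}
\text{(P1)}&[a]\prec[ab]\prec[b]&\text{if $ab$ is reduced;}\\
\text{(P2)}&[e]\prec[a]\prec[ab]&\text{if $eab$ is reduced;}\\
\text{(P3)}&[ab]\prec[b]\prec[e]&\text{if $abe$ is reduced;}\\
\text{(P4)}&[u]\prec r\prec[e]&\text{if $r=(u\to v)$ and $ue$ is reduced;}\\
\text{(P5)}&[e]\prec[v]\prec r&\text{if $r=(u\to v)$ and $eu$, $ev$ are reduced.}
\end{array}
\]
Each chain has three distinct outcomes, so these are strict partial orders. A
\emph{legal insertion} replaces a factor $xy$ by $xcy$, where $x\prec c\prec y$
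is one of the chains.

\begin{prop}\label{prop:halts}
If $\mathcal M$ halts, then $T(n)=2^{\Omega(n)}$.
\end{prop}
\begin{proof}
Encode a reduced word $a_1\cdots a_k$ as $[a_1]\cdots[a_k]$. Let $r=(u\to v)$
turn a reduced factor $eue'$ into a reduced factor $eve'$, with
$e,e'\in\Gamma$. We simulate this step by legal insertions and deletions. If
$u=ab$, first insert $[ab]$ by (P1) and delete $[a]$ and $[b]$. Then (P4) and
(P5) give
\[
[e][u][e']\ \to\ [e][u]\,r\,[e']\ \to\ [e]\,r\,[e']\ \to\
[e][v]\,r\,[e']\ \to\ [e][v][e'].
\]
If $v$ has two symbols, insert their codes by (P2) and (P3), and delete $[v]$.

Take $m$ from Lemma~\ref{lem:rewrite}(a), and call a \emph{seed} the code of a
reduced colouring of $f^{m+2}$. The word $f^{m+2}$ rewrites to $f^{2m+4}$
without touching its two end symbols. So each seed can be turned into a
concatenation of two seeds by finitely many legal insertions and deletions.

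Suppose that a game produces a concatenation of $M$ seeds. Deletions need no
new nodes. By Lemma~\ref{lem:build}(b), two new nodes perform a given legal
insertion in any number of copies of the same seed. There are finitely many
seeds, so a bounded number of new nodes yields a game that produces $2M$ seeds.
Finally, some game produces one seed, by Lemma~\ref{lem:build}(a) and the
comparisons $[a]\prec[b]$ in (P1).
\end{proof}

\begin{prop}\label{prop:loops}
If $\mathcal M$ does not halt, then $T$ is polynomially bounded.
\end{prop}
\begin{proof}
Extend $\Phi$ to $\Gamma^*$ by forgetting colours, and let $\#$ be a new symbol.
An \emph{expansion} of $w\in O^*$ replaces each letter $[u]$ by $u$, and each
letter $r=(u\to v)$ by $u\#$ or $v\#$. If $r$ immediately follows $[u]$ or
$[v]$, it may also be replaced by $\#$ alone. The \emph{reading} of an
expansion is obtained by collapsing consecutive repetitions and then erasing
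every $\#$. Let $\Psi(w)$ be the least value of $\Phi$ on a reading of an
expansion of $w$. We prove four properties, each time starting from an optimal
expansion.

\emph{Deletions do not increase $\Psi$.} Suppose that the deleted letter is
followed by a letter $r$ expanded as $\#$. Expanding $r$ as $u\#$ or $v\#$ then
restores the same expansion. In all other cases, keep the choices made for the
remaining letters. The expansion, and hence the reading, is replaced by a
subword.

\emph{Legal insertions do not increase $\Psi$.} Insertions (P1)--(P3) only add
consecutive repetitions to the expansion. For (P4), expand $r$ as $\#$. The
reading is unchanged because $ue$ is reduced. For (P5), the letter $[e]$ is
neither $[u]$ nor $[v]$, so $[e]\,r$ was expanded as $eu\#$ or $ev\#$. Expand
$[e][v]\,r$ as $ev\#$. Since $eu$ and $ev$ are reduced, the reading either is
unchanged or undergoes the rule $u\to v$.

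\emph{Any insertion increases $\Psi$ by at most $30$.} The new letter adds at
most three symbols to the expansion. If the next letter was expanded as $\#$,
expanding it as $u\#$ adds at most two more. Each symbol inserted in the
expansion inserts at most two symbols in the reading, and each of those adds at
most $3$ to $\Phi$.

\emph{If $w$ is reduced, then $|w|\le3\Psi(w)$.} The positions of the reading
correspond to the maximal factors of the expansion that repeat one symbol of
$\Gamma$. Charge each letter of $w$ to the factor containing the last symbol of
$\Gamma$ contributed by this letter or an earlier one. The letters charged to
one factor $a\cdots a$ are consecutive. Consider one that is neither the first
nor the last of them. It is not a rule, since the next letter would then
contribute a symbol of $\Gamma$ after a $\#$. So it is some $[u]$ with $u$
inside the factor, which means that it is $[a]$. As $w$ is reduced, there is at
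most one such letter. Each position is thus charged at most three times, and
$\Phi$ is at least the length of the reading.

\smallskip
Now fix a run. Traces are reduced, and for our players the replacements in
step~(2) of Lemma~\ref{lem:edit} are legal insertions. So there is an integer
$p\ge1$, depending only on $O$, such that for every inner node $h$ with heavy
child $h_0$,
\[
\Psi(\tau_h)\le\Psi(\tau_{h_0})
+p\Bigl(1+\sum_{g\text{ light child of }h}\Psi(\tau_g)\Bigr).
\]
Let $C\ge1$ bound $\Psi$ on one-letter words. We have
$(x+y)^p\ge x^p+py^p$ for $x\ge y\ge0$. Applying this repeatedly to
$n_h=n_{h_0}+1+\sum_g n_g$ gives
$n_h^p\ge n_{h_0}^p+p\bigl(1+\sum_g n_g^p\bigr)$. By induction,
$\Psi(\tau_h)\le Cn_h^p$. The run therefore has at most
$\sum_h|\tau_h|\le3Cn^{p+1}$ switches.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
The preferences above are computable from $\mathcal M$. Combine
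Propositions~\ref{prop:halts} and~\ref{prop:loops} with $T(n)\le2^n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCMR} A.~Bergeron, C.~Chauve, F.~de Montgolfier and M.~Raffinot.
Computing common intervals of $K$ permutations, with applications to modular
decomposition of graphs. \emph{SIAM J. Discrete Math.} 22(3):1022--1039, 2008.

\bibitem{BBL} P.~Bose, J.~F. Buss and A.~Lubiw. Pattern matching for
permutations. \emph{Inform. Process. Lett.} 65(5):277--283, 1998.

\bibitem{BGHL} T.~Brihaye, G.~Geeraerts, M.~Hallet and S.~Le Roux. Dynamics and
coalitions in sequential games. In \emph{GandALF 2017}. arXiv:1709.02100.

\bibitem{BGHMQ} T.~Brihaye, G.~Geeraerts, M.~Hallet, B.~Monmege and B.~Quoitin.
Dynamics on games: simulation-based techniques and applications to routing. In
\emph{FSTTCS 2019}. arXiv:1910.00094.

\bibitem{EFS} E.~Elkind, P.~Faliszewski and A.~Slinko. Clone structures in
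voters' preferences. In \emph{EC 2012}. arXiv:1110.3939.

\bibitem{Fri} O.~Friedmann. An exponential lower bound for the latest
deterministic strategy iteration algorithms. \emph{Log. Methods Comput. Sci.}
7(3), 2011. arXiv:1106.0778.

\bibitem{Kuk} N.~S. Kukushkin. Perfect information and potential games.
\emph{Games Econom. Behav.} 38(2):306--317, 2002.

\bibitem{LR} S.~Le Roux. Infinite subgame perfect equilibrium in the Hausdorff
difference hierarchy. arXiv:1505.06320.

\bibitem{LRP} S.~Le Roux and A.~Pauly. A semi-potential for finite and infinite
games in extensive form. arXiv:1309.2798.

\bibitem{May} R.~Mayr. Undecidable problems in unreliable computations.
\emph{Theoret. Comput. Sci.} 297:337--354, 2003.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic
trees. \emph{J. Comput. System Sci.} 26(3):362--391, 1983.

\bibitem{Wro} M.~Wrochna. Reconfiguration in bounded bandwidth and tree-depth.
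\emph{J. Comput. System Sci.} 93:1--10, 2018.

\end{thebibliography}
\end{document}
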